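# Polynomial Bounds on the Best Controllability Margin of an Undirected Consensus Network with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader-follower connected consensus network is controllable for almost all edge weights. This paper asks how far from uncontrollability the weights can place it. The graph is undirected, the agents are single integrators, and the weights are nonnegative and sum to at most one at each agent. Split the graph into trees containing one leader each, and let $h$ be the least possible size of the largest tree. We prove that the best distance to uncontrollability lies between $h^{-120}/16$ and $6h^{-1/4}$, whatever the size of the network. In particular, an inverse polynomial margin is always achievable. We also construct single-leader trees with $n$ followers on which every weighting has margin $O(n^{-9/4}\log^{11/2}n)$. Symmetric matrices with a free diagonal achieve order $1/n$ on the same trees. Thus the dependence among the entries of a Laplacian, which does not affect structural controllability, can cost a polynomial factor in the margin.

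## I. Introduction

Structural controllability, introduced by Lin [1], asks whether some choice of the parameters makes a system controllable. Tanner [2] posed the controllability problem for agents that follow a consensus law under a leader, and its structural version was studied in [3] and [4]. In this setting one weight appears in several entries of the system matrices. Kazemi, Zamani and Chen [5] accounted for this dependence with the linear parameterization of [6]. They proved that an undirected consensus network is structurally controllable if and only if each connected component contains a leader. Later work treated higher-order agents [7] and generic properties of Laplacian eigenvectors [8], [9].

These results are qualitative. They do not exclude graphs on which every weighting is exponentially close to an uncontrollable system. The standard measure of such closeness is the distance to uncontrollability [10]. The authors of [11] studied a version of it for networks, including lines and stars with independent random entries. Control energy, which is a different measure, was bounded in [12], and numerical weight design for it was developed in [13]. We are not aware of an earlier polynomial guarantee on the distance that consensus weights can achieve on an arbitrary topology.

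In this paper, we show how far the theorems of [5] can be strengthened in this direction, for nonnegative weights with weighted degrees at most one.

1. Every connected graph with one leader admits an inverse polynomial margin (Theorem 1).
2. No such guarantee can have an exponent smaller than $9/4$ (Theorem 2). A star only rules out exponents smaller than $2$. Without the Laplacian constraint on the diagonal, the exponent is exactly $1$ (Remark IV.1).
3. With any number of leaders, the best margin of each graph is bounded above and below by fixed powers of one combinatorial parameter, with no dependence on the network size (Theorem 3).

The exponents in the upper and lower bounds do not match, and we have not tried to optimize the exponent $120$.

Section II collects the tools, and Section III states the problem. Section IV treats a single leader, Section V treats multiple leaders, and Section VI concludes.

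## II. Preliminaries

### A. Controllability Margin

All norms are Euclidean or spectral. The *margin* $\delta$ of a pair $(A,B)$ is its distance to the set of uncontrollable pairs. By [10], it equals $\min_{\lambda\in\mathbb C}\sigma_{\min}[A-\lambda I,\ B]$. For real $B$ and real symmetric $A=-L$, this becomes

$$\delta^2=\min_{\lambda\in\mathbb R}\ \min_{x\in\mathbb R^n,\ \|x\|=1}\ \|(L-\lambda I)x\|^2+\|B^\top x\|^2. \tag{1}$$

The *controllability index* of a controllable pair is the least $k$ for which $[B,LB,\ldots,L^{k-1}B]$ has rank $n$.

### B. Graph Notation

Consider a tree with positive weights, rooted at a leader labeled $0$. For a follower $c$, let $c^-$ be its parent and $w_c$ the weight of the edge $cc^-$. The *branch* $T_c$ consists of $c$ and its descendants. Let $L_c$ be the principal submatrix of the Laplacian on $T_c$, which is positive definite. With $e_c$ the coordinate vector of $c$, define

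$$Z_c(\lambda)=w_c-w_c^2\,e_c^\top(L_c-\lambda I)^{-1}e_c .$$

Let $(\nu_j,\varphi_j)$ be orthonormal eigenpairs of $L_c$, and put $\theta_j=(\mathbf 1^\top\varphi_j)^2$. Since $L_c\mathbf 1=w_ce_c$,

$$w_c|\varphi_j(c)|=\nu_j\sqrt{\theta_j},\qquad Z_c(\lambda)=-\lambda\sum_j\frac{\theta_j\nu_j}{\nu_j-\lambda}. \tag{2}$$

For $t>0$, completing the square gives

$$Z_c(-t)=\min_{x:\ x_{c^-}=1}\ \sum_{v\in T_c}\big[w_v(x_v-x_{v^-})^2+tx_v^2\big]. \tag{3}$$

The minimizer equals $w_c(L_c+tI)^{-1}e_c$ on $T_c$.

### C. Algebraic and Combinatorial Tools

**Proposition 1** (Boole; see [14]). For finitely many real numbers $\gamma_j,\nu_j$ and any $s>0$, the set of real $\lambda$ with $|\sum_j\gamma_j/(\nu_j-\lambda)|>s$ has measure at most $4\sum_j|\gamma_j|/s$.

**Proposition 2** (Haxell [15]). Let a graph have maximum degree at most $D\ge1$, and partition its vertices into classes of size at least $2D$. Then some independent set contains one vertex of each class.

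**Proposition 3** (Duarte [16]). Given a tree on $n+1$ vertices, a vertex $v$, and numbers $\lambda_0<\mu_1<\lambda_1<\cdots<\mu_n<\lambda_n$, there is a real symmetric matrix whose off-diagonal pattern is that tree, whose eigenvalues are the $\lambda_i$, and whose principal submatrix without $v$ has eigenvalues $\mu_i$.

## III. Problem Formulation

Let $\mathcal G$ be a simple undirected graph on $N$ agents, with $l\ge1$ leaders and $n=N-l\ge1$ followers. Each follower obeys $\dot x_i=-\sum_jw_{ij}(x_i-x_j)$, with $w_{ij}=w_{ji}$. Taking the leaders' states as inputs, as in [5], gives

$$\dot x=-Lx+Bu. \tag{4}$$

Here $L$ is the follower block of the Laplacian, and $B$ contains the weights between followers and leaders.

The margin scales with the weights, so a normalization is needed. Call $w$ *admissible* if it is nonnegative and the weights at each agent sum to at most one. Then $0\preceq L\preceq2I$ and $\|B\|\le1$. We study

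$$\delta^*(\mathcal G)=\max_{w\text{ admissible}}\delta(w).$$

By continuity, this is also the supremum over strictly positive admissible weights. The result of [5] says that $\delta^*(\mathcal G)>0$ exactly when $\mathcal G$ is leader-follower connected.

**Example III.1.** A controllable weighting can have an exponentially small margin. Take a path $0,1,\ldots,n$ with weight $3/4$ on its last edge and $1/8$ elsewhere. This system is controllable, and the largest eigenvalue of $L$ is at least $3/2$ for $n\ge2$. Its unit eigenvector satisfies $10|x_i|\le|x_{i-1}|+|x_{i+1}|$ for $1\le i\le n-2$, where $x_0=0$. By induction $9|x_i|\le|x_{i+1}|$, so $\delta\le9^{2-n}$.

The following bounds hold for every weighting.

**Lemma III.1.** Let $w$ be admissible. Then $\delta\le1$, and the following hold.

(a) If $l=1$, consecutive eigenvalues of $L$, counted with multiplicity, differ by at least $2\delta$.

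(b) If (4) is controllable with index $k\ge3$, then $\delta\le1/(k-2)$.

### Proof of Lemma III.1

An eigenvector in (1) gives $\delta\le\|B\|\le1$. For (a), take a unit vector in the span of two eigenvectors with $B^\top x=0$, and let $\lambda$ be the midpoint of their eigenvalues.

For (b), choose $x\ne0$ with $B^\top L^jx=0$ for $0\le j\le k-2$. The space $U=\operatorname{span}\{x,\ldots,L^{k-2}x\}$ lies in $\ker B^\top$. It has dimension $k-1$, since otherwise it would be $L$-invariant, contradicting controllability. The compression of $L$ to $U$ therefore has two eigenvalues within $2/(k-2)$ of each other. The span of their eigenvectors contains a unit vector $y\in\operatorname{span}\{x,\ldots,L^{k-3}x\}$. Since $Ly\in U$, the midpoint $\lambda$ satisfies $\|(L-\lambda I)y\|\le1/(k-2)$. ∎

## IV. Controllability Margin of Multi-Agent Systems with a Single Leader

### A. Weights with a Polynomial Margin

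Let $\mathcal G$ first be a tree rooted at its leader. Losing a constant factor at each junction would give an exponentially small margin. We choose weights for which the loss at a junction is governed by the fraction of descendants that branch off there. These losses telescope.

Put $s_0=N$, $s_c=|T_c|$, $q_c=s_c/s_{c^-}$ and $w_0=1$. Define

$$w_c=w_{c^-}\,q_c^{\,a_c},\qquad a_c\text{ independent and uniform on }[5,7]. \tag{5}$$

These weights will be halved at the end to make them admissible. Lemmas IV.1–IV.4 refer to (5).

**Lemma IV.1.** For all values of the exponents, every weighted degree is at most $2$, and every follower $c$ satisfies

$$N^{-7}\le w_c\le1,\qquad \operatorname{spec}L_c\subset[N^{-9},(4-2/N)w_c],\qquad Z_c(-t)\le\sqrt{tw_c}\quad(t>0).$$

### Proof of Lemma IV.1

Telescoping gives $w_c\ge(s_c/N)^7$. The ratios $q_b$ of the children of a vertex $v$ sum to at most $1-1/N$. Hence

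$$\sum_bw_b\le(1-1/N)w_v,\qquad \sum_b\sqrt{w_b}\le\sqrt{w_v}.$$

The first inequality bounds the degrees and, by Gershgorin's theorem, the largest eigenvalue. The Cauchy–Schwarz inequality along the path from $c^-$ to $v\in T_c$ gives $x_v^2\le N^8x^\top L_cx$. Summing over $v$ bounds the smallest eigenvalue.

The last claim follows by induction from the leaves. By (3), $Z_c(-t)=w_cy/(w_c+y)$, where $y=t+\sum_bZ_b(-t)$ and $b$ runs over the children of $c$. With $u=\sqrt{t/w_c}$, the induction hypothesis gives $y\le w_c(u^2+u)$. Therefore

$$Z_c(-t)\le w_c\frac{u^2+u}{1+u+u^2}\le w_cu.\qquad∎$$

The function $Z_b$ has poles, so we estimate a fractional moment of it. This device comes from localization theory [17], and the estimate uses Kolmogorov's classical argument for conjugate functions. Write

$$X_b(\mu)=|Z_b(\mu)|/\sqrt{\mu w_b}.$$

**Lemma IV.2.** Fix $\mu>0$ and all exponents other than $a_b$. Then $\mathbb E\,X_b(\mu)^{1/2}\le7/(1-q_b)$.

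### Proof of Lemma IV.2

The matrix $L_b/w_b$ does not depend on $a_b$. Denote its eigenvalues by $\hat\nu_j$. By (2), $X_b(\mu)=|F(\omega)|$, where $\omega=\sqrt{\mu/w_b}$ and

$$F(z)=\sum_j\frac{\theta_j\hat\nu_jz}{\hat\nu_j-z^2}=\frac12\sum_j\theta_j\hat\nu_j\Big(\frac1{\sqrt{\hat\nu_j}-z}+\frac1{-\sqrt{\hat\nu_j}-z}\Big).$$

The function $F$ is odd and maps the upper half-plane into itself. Lemma IV.1 gives $0<-\mathrm iF(\mathrm iy)\le1$ for $y>0$.

In the upper half-plane, $\operatorname{Re}(-\mathrm iF)^{1/2}$ is harmonic and at least $|F|^{1/2}/\sqrt2$. A positive harmonic function dominates the Poisson integral of its boundary values. Evaluating at $\mathrm iy$ and substituting $z=\pm ye^u$ gives

$$\int_{\mathbb R}\frac{|F(ye^u)|^{1/2}}{\pi\cosh u}\,du\le\sqrt2\qquad\text{for every }y>0.$$

Thus the integral of $|F(e^u)|^{1/2}$ over any interval of length $2$ is at most $\sqrt2\,\pi\cosh1<7$.

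The variable $\ln\omega$ is uniform on an interval of length $\ell=\ln(1/q_b)$. The expectation is therefore at most

$$7\Big(\frac12+\frac1\ell\Big)\le\frac72\Big(1+\coth\frac\ell2\Big)=\frac7{1-q_b}.\qquad∎$$

For a follower $c$, let $0=v_0,\ldots,v_d=c$ be the path from the leader. For $0\le i<d$, let $O_i$ be the set of children of $v_i$ other than $v_{i+1}$, and put $O=\bigcup_iO_i$.

**Lemma IV.3.** With probability at least $1-5/(4N)$, every follower $c$ and every $\mu\in\operatorname{spec}L_c$ satisfy

$$\operatorname{dist}(\mu,\operatorname{spec}L_b)\ge N^{-14}\quad\text{for all }b\in O, \tag{6}$$

$$\Pi:=\prod_{i<d}\Big(1+\sum_{b\in O_i}q_b^2X_b(\mu)\Big)\le N^{20}. \tag{7}$$

### Proof of Lemma IV.3

Fix $c$ and $j$, and let $\mu$ be the $j$th eigenvalue of $L_c$. Condition on all exponents except the $a_b$ with $b\in O$. Then $\mu$ is fixed, and each $L_b$ with $b\in O$ depends only on its own $a_b$.

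The logarithm of an eigenvalue $\nu$ of $L_b$ is uniform on an interval of length $2\ln(1/q_b)\ge2/N$. If $|\nu-\mu|<N^{-14}\le N^{-5}\mu$, then $\ln\nu$ lies in a fixed interval of length at most $3N^{-5}$. There are at most $N$ such eigenvalues in total. Hence (6) fails with probability at most $\frac32N^{-3}$.

Put $p_i=q_{v_{i+1}}$, so that $\sum_{b\in O_i}q_b\le1-p_i$. Independence, subadditivity of the square root, Lemma IV.2 and Bernoulli's inequality give

$$\mathbb E\,\Pi^{1/2}\le\prod_{i<d}\Big(1+7\,\frac{1-p_i}{p_i}\Big)\le\prod_{i<d}p_i^{-7}\le N^7.$$

By Markov's inequality, (7) fails with probability at most $N^{-3}$. There are $\sum_cs_c\le N^2/2$ pairs $(c,j)$, and a union bound finishes the proof. ∎

For $x\in\mathbb R^n$, set $x_0=0$. Define the residual $r(\lambda)\in\mathbb R^N$ to be $(L-\lambda I)x$ on the followers and $-B^\top x$ at the leader.

**Lemma IV.4.** Suppose that (6) and (7) hold for $c$ and $\mu\in\operatorname{spec}L_c$. Let $D$ consist of $c$ and all vertices outside $T_c$. If the restriction of $r(\mu)$ to the vertices outside $T_c$ has norm $\rho$, then $\|x_D\|\le N^{60}\rho$.

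### Proof of Lemma IV.4

Write $r=r(\mu)$, $f_v=w_v(x_v-x_{v^-})$ and $f_0=0$. At every vertex, including the leader,

$$f_v-\sum_{b:\ b^-=v}f_b=\mu x_v+r_v. \tag{8}$$

Abbreviate $x_{v_i}$ and $f_{v_i}$ to $x_i$ and $f_i$. For $b\in O_i$,

$$x_{T_b}=(L_b-\mu I)^{-1}(w_bx_ie_b+r_{T_b}). \tag{9}$$

By (6), it follows that $|f_b+Z_b(\mu)x_i|\le N^{14}\|r_{T_b}\|$. Substitution in (8) yields

$$f_{i+1}=f_i-\mu x_i+z_ix_i+\varepsilon_i,\qquad z_i=\sum_{b\in O_i}Z_b(\mu),\qquad\sum_{i<d}|\varepsilon_i|\le N^{15}\rho. \tag{10}$$

Put $\kappa_i=\sqrt{\mu(w_{v_i}-\mu/4)}$. This sequence is decreasing, and Lemma IV.1 gives $\kappa_i^2\ge\mu w_c/(2N)\ge N^{-18}$. For $b\in O_i$ we also have

$$w_{v_i}-\mu/4\ge w_{v_i}-w_{v_{i+1}}\ge q_bw_{v_i}.$$

Since $w_b\le q_b^5w_{v_i}$, this implies

$$|Z_b(\mu)|/\kappa_i\le q_b^2X_b(\mu). \tag{11}$$

Now use the Prüfer-type variables $\xi_i=(f_i-\mu x_i/2,\ \kappa_ix_i)$, for which $\xi_0=0$. They satisfy

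$$\|\xi_{i+1}\|^2=(f_{i+1}+\mu x_i/2)^2+\kappa_{i+1}^2x_i^2,$$

because both sides equal $f_{i+1}^2+\mu w_{v_{i+1}}x_ix_{i+1}$. By (10) and $\kappa_{i+1}\le\kappa_i$,

$$\|\xi_{i+1}\|\le(1+|z_i|/\kappa_i)\|\xi_i\|+|\varepsilon_i|.$$

Together with (7) and (11), this gives $\|\xi_i\|\le N^{35}\rho$, and hence $|x_i|\le N^{44}\rho$, for all $i\le d$. Then (9) gives $\|x_{T_b}\|\le N^{59}\rho$ for $b\in O$. The path vertices and these branches partition $D$ into at most $N$ pieces. ∎

**Theorem 1.** Let $\mathcal G$ be connected with $l=1$. Then

$$\delta^*(\mathcal G)\ge\frac1{16}N^{-120}.$$

If $n\ge2$, then also $\delta^*(\mathcal G)\le1/(n-1)$.

### Proof of the Lower Bound

Choose a spanning tree, give it weights satisfying Lemma IV.3, and set the other weights to zero. Fix $\lambda\in\mathbb R$ and $x\in\mathbb R^n$. Put $K=N^{60}$ and $\rho=\|r(\lambda)\|$. Call a follower $c$ *resonant* if $L_c$ has an eigenvalue $\mu$ with $|\mu-\lambda|\le1/(2K)$.

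If a resonant follower exists, choose one, $c$, that has no resonant child. Since $r(\mu)=r(\lambda)+(\lambda-\mu)x$, Lemma IV.4 gives

$$\|x_D\|\le K\Big(\rho+\frac{\|x_D\|}{2K}\Big),$$

so $\|x_D\|\le2K\rho$. If no follower is resonant, the same bound holds with $c=0$ and $D=\{0\}$.

The remaining vertices lie in the branches of the children $b$ of $c$. These children are not resonant, so

$$\|x_{T_b}\|\le2K\big(w_b|x_c|+\|r(\lambda)_{T_b}\|\big).$$

As $\sum_bw_b^2\le1$, we obtain

$$\|x\|\le2K\rho+2K(2K\rho+\rho)\le8K^2\rho.$$

By (1), the margin is at least $1/(8K^2)$. Halving the weights makes them admissible and halves the margin. ∎

### Proof of the Upper Bound

The $n$ eigenvalues of $L$ lie in $[0,2]$, so the bound follows from Lemma III.1(a). ∎

**Remark IV.1.** Order $1/n$ is attainable on every connected graph if the diagonal of the state matrix is free.

To see this, let $\Lambda=\operatorname{diag}(0,1/n,\ldots,(n-1)/n)$ and $b=n^{-1/2}\mathbf 1$. Suppose that a unit vector $x$ has $\|(\Lambda-\lambda I)x\|\le\rho$ and $|b^\top x|\le\rho$. If $j/n$ is the diagonal entry nearest to $\lambda$, then $|i/n-\lambda|\ge|i-j|/(2n)$. The Cauchy–Schwarz inequality gives $\sum_{i\ne j}|x_i|\le4n\rho$, and then $|x_j|\le5n\rho$. Hence $\rho\ge1/(9n)$.

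Apply Proposition 3 to a spanning tree, its leader, and the strictly interlacing spectra of $\begin{bmatrix}0&b^\top\\ b&\Lambda\end{bmatrix}$ and $\Lambda$. The residues of the ratio of the two characteristic polynomials determine the squared components of the leader's column in the eigenbasis. The follower block and the leader's column thus form a pair orthogonally equivalent to $(\Lambda,b)$. This pair is supported on $\mathcal G$, both of its matrices have norm at most one, and its margin is at least $1/(9n)$.

**Example IV.1.** Some graphs attain order $1/n$ with consensus weights. Let the followers form a hypercube with $n=2^d$, and use weight $2^{-j-1}$ in direction $j=1,\ldots,d$. Join the leader to one vertex with weight $1/2$. The hypercube Laplacian and the coordinate vector of that vertex form a pair orthogonally equivalent to $(\Lambda,b)$. The preceding estimate then gives $\delta\ge1/(18n)$.

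### B. Trees on Which Every Weighting Has a Small Margin

Suppose that two follower leaves have the same parent and weights $a,a'>0$. The vector with entries $a'$ and $-a$ on these leaves has zero residual at the parent. Taking $\lambda=(a+a')/2$ in (1) gives

$$|a-a'|\ge2\delta. \tag{12}$$

A star therefore has $\delta^*=O(n^{-2})$. To get a smaller margin, we place stars in series and separate them by long paths. The modes of the last star must be reached through the earlier ones, which transmit only a small set of frequencies. This effect is analogous to the Bode–Fano limit on broadband matching [18].

For even $m$, put $g=\lceil\log_2m\rceil$. Let $\mathcal G_m$ consist of a path of $5g^2m$ followers, called the *spine*, with the leader attached at one end. Every $m$th spine vertex is a *hub* and carries $m$ additional leaves. Thus $n=10g^2m$.

**Theorem 2.** The single-leader trees $\mathcal G_m$ satisfy

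$$\delta^*(\mathcal G_m)=O\big(n^{-9/4}\log^{11/2}n\big).$$

### Proof of Theorem 2

Let $m$ be large and let $w$ be admissible. It suffices to prove $\delta=O(gm^{-9/4})$, so assume $\delta\ge m^{-9/4}$. In particular, all weights are positive.

*Step 1: many hubs have the same scale.* At each hub, let $\tau$ be the $(m/2+1)$th smallest leaf weight. By (12) and admissibility,

$$m^{-5/4}\le m\delta\le\tau\le2/m.$$

At most $g$ dyadic intervals cover this range. Hence there is $t\in[m^{-5/4},2/m]$ such that at least $J=5g$ hubs have $\tau\in[t,2t]$. List $J$ of them as $u_1,\ldots,u_J$, in order of distance from the leader $u_0$.

Each of these hubs has $m/2$ leaves of weight at least $t$. Let $S$ be a set of $m/2$ leaves of $u_J$ with weights at most $2t$. With $c$ the spine child of $u_{j-1}$, define

$$R_j(\lambda)=w_c\,e_{u_j}^\top(L_c-\lambda I)^{-1}e_c,\qquad E_j=\{\lambda\in[0,5t]:|R_j(\lambda)|>1/2\}.$$

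*Step 2: the union of the $E_j$ has measure at least $m\delta/32$.* Let $(\lambda_i,\phi_i)$ be orthonormal eigenpairs of $L$, and let $\sigma_i\le1$ be the norm of $\phi_i$ on $S$. For $v\in S$ we have $\sum_i\lambda_i\phi_i(v)^2=L_{vv}\le2t$, so $\sum_{\lambda_i\le4t}\phi_i(v)^2\ge1/2$. Therefore

$$\sum_{\lambda_i\le4t}\sigma_i\ge\sum_{\lambda_i\le4t}\sigma_i^2\ge m/4.$$

The indices with $\sigma_i<1/m$ contribute at most $n/m\le m/8$ to the first sum. For its other indices, take the intervals $[\lambda_i,\lambda_i+\delta\sigma_i/2]$. They are disjoint by Lemma III.1(a), lie in $[0,5t]$, and have total length at least $m\delta/16$.

Remove from these intervals all points within $m^{-3}$ of the weight of a leaf in $S$, and all eigenvalues of the matrices $L_c$. This removes measure at most $m^{-2}\le m\delta/32$.

Let $\lambda$ be a remaining point of the $i$th interval. The matrix $M=[L-\lambda I,\ -B]$ has smallest singular value at least $\delta$, and $\|M(\phi_i,0)\|\le\delta\sigma_i/2$. Thus the orthogonal projection $\psi$ of $(\phi_i,0)$ onto $\ker M$ lies within $\sigma_i/2$ of $(\phi_i,0)$. It follows that $\|\psi\|\le1$ and $\|\psi_S\|\ge1/(2m)$. We regard the last coordinate of $\psi$ as its value at the leader.

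A leaf $v\in S$ satisfies $(w_v-\lambda)\psi_v=w_v\psi_{u_J}$. Hence $\|\psi_S\|\le m^{7/2}|\psi_{u_J}|$, and so

$$|\psi_{u_J}|>m^{-5}\ge2^{-J}.$$

On the other hand, $M\psi=0$ gives $\psi_{u_j}=R_j(\lambda)\psi_{u_{j-1}}$ for each $j$, and $|\psi_{u_0}|\le1$. Therefore $\lambda$ belongs to some $E_j$.

*Step 3: each $E_j$ has measure $O(m^{-5/4})$.* Fix $j$, let $c$ be as above, and write $v=u_j$ and $R=R_j$.

In (3), take a vector that falls linearly from $1$ to $0$ over the first $\lceil t^{-1/2}\rceil<m$ spine edges and vanishes afterwards. All weights are at most one, so

$$Z_c(-t)\le2\sqrt t.$$

A leaf $y$ of $v$ with $w_y\ge t$ satisfies $w_y(x_y-x_v)^2+tx_y^2\ge tx_v^2/2$. The leaves of $v$ therefore contribute at least $mtx_v^2/4$, both to $x^\top(L_c+tI)x$ and to the sum in (3). The minimizer in (3) has $x_v=R(-t)$. With $\beta^2=8/(m\sqrt t)$, we conclude that

$$\Gamma:=e_v^\top(L_c+tI)^{-1}e_v\le\frac4{mt},\qquad|R(-t)|\le\beta.$$

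Expand $R(\lambda)=\sum_i\alpha_i/(\nu_i-\lambda)$ in the eigenpairs of $L_c$, where $\alpha_i=w_c\varphi_i(c)\varphi_i(v)$. Put $\gamma_i=t\alpha_i/(\nu_i+t)^2$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_i|\gamma_i|\le\Big(\sum_i\frac{\theta_it^2\nu_i^2}{(\nu_i+t)^3}\Big)^{1/2}\Gamma^{1/2}\le\sqrt{Z_c(-t)\,\Gamma}\le\beta.$$

Two applications of the resolvent identity give

$$R(\lambda)=R(-t)+\frac{\lambda+t}t\sum_i\gamma_i+\frac{(\lambda+t)^2}t\sum_i\frac{\gamma_i}{\nu_i-\lambda}.$$

On $[0,5t]$, the first two terms have total absolute value at most $7\beta$. This is below $1/4$ for large $m$, because $\beta^2\le8m^{-3/8}$. Every $\lambda\in E_j$ thus satisfies

$$\Big|\sum_i\frac{\gamma_i}{\nu_i-\lambda}\Big|>\frac1{144t}.$$

By Proposition 1, the measure of $E_j$ is at most $576\beta t=O(t^{3/4}m^{-1/2})=O(m^{-5/4})$.

Steps 2 and 3 give $m\delta=O(gm^{-5/4})$. Substituting $m=n/(10g^2)$ proves the theorem. ∎

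## V. Controllability Margin of Multi-Agent Systems under Multiple Leaders

With several leaders, a large network can have a large margin. The relevant quantity is how evenly the followers can be divided among the leaders.

**Definition V.1.** A *leader forest* is a spanning forest of $\mathcal G$ in which each tree contains exactly one leader. Its *load* is the number of vertices of its largest tree. The *leader load* $h(\mathcal G)$ is the least load of a leader forest, and is infinite if none exists.

**Remark V.1.** The condition $h(\mathcal G)<\infty$ is exactly the leader-follower connectivity of [5].

The weights need not be supported on a forest, so an upper bound on $\delta^*$ requires extracting a forest from an arbitrary weighting. We do this through the controllability index. Decompositions of this kind do not determine the index exactly; see the account in [19]. The next lemma shows that they determine it up to a polynomial. Its first step is the time-expanded graph argument of [20]. Rounding the resulting paths by the confluent flow theorem of [21] would introduce a factor $1+\ln l$, which we avoid by using Proposition 2.

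**Lemma V.1.** If (4) is controllable with index $k$ for some weights, then $h(\mathcal G)\le4(k+1)^4$.

### Proof of Lemma V.1

*Step 1: short paths with small overlap.* Form an acyclic digraph with copies $(v,j)$, $0\le j<k$, of each follower and copies $(v,j)$, $1\le j\le k$, of each leader. For a follower $v$, join $(v,j)$ to an existing copy $(v',j+1)$ whenever the $(v,v')$ entry of $[L,B]$ is nonzero. Use that entry as the weight of the arc.

The matrix $[B,\ldots,L^{k-1}B]$ lists the weighted path sums from the vertices $(v,0)$ to the leader copies. It has a nonzero minor of order $n$. By Lindström's lemma [22], this minor is a signed sum over systems of $n$ vertex-disjoint paths, so one such system exists.

Project these paths to $\mathcal G$ and erase loops. Each follower $v$ obtains a path $P_v$ with at most $k+1$ vertices, whose last vertex is its only leader. Each vertex of $\mathcal G$ has $k$ copies, so it lies on at most $k$ of these paths.

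*Step 2: connected clusters.* Put $D=(k+1)^2$. The union of the paths, together with all leaders, has maximum degree at most $2k$ and contains a leader forest. Root this forest at the leaders. As long as some follower's remaining branch has at least $2D$ vertices, cut off a minimal such branch.

The removed branches and the remaining trees partition the vertices into connected *clusters*. Each has at most $1+2k(2D-1)\le4kD$ vertices. Each cluster without a leader has at least $2D$ vertices.

*Step 3: joining clusters to leaders.* Declare two followers in conflict if their paths meet. Each follower conflicts with at most $D$ others. By Proposition 2, we can select one follower from each leaderless cluster so that the selected paths are pairwise disjoint. Add each unused leader as a one-vertex path.

These disjoint paths contain one leader each, and together they meet every cluster. Extend them to a spanning forest by repeatedly attaching an uncovered vertex to a covered neighbor in its own cluster. Each resulting tree lies within the at most $k+1$ clusters met by its initial path. It therefore has at most $4kD(k+1)\le4(k+1)^4$ vertices. ∎

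**Theorem 3.** Let $\mathcal G$ be leader-follower connected, with any number of leaders, and let $h=h(\mathcal G)$. Then

$$\frac1{16}h^{-120}\le\delta^*(\mathcal G)\le6h^{-1/4}.$$

In particular, a family of networks has admissible weights with margins bounded away from zero if and only if its leader loads are bounded.

### Proof of the Lower Bound

Choose a leader forest of load $h$. Apply Theorem 1 to each of its trees that contains a follower, and give all other edges weight zero. The pair $(L,B)$ is then a direct sum of single-leader pairs. By (1), its margin is the least of their margins, which is at least $h^{-120}/16$. ∎

### Proof of the Upper Bound

Take admissible weights with margin $\delta>0$ and index $k$. Lemma III.1 gives $k+1\le3+1/\delta\le4/\delta$. By Lemma V.1, $h\le4(4/\delta)^4$. Hence $\delta\le4\sqrt2\,h^{-1/4}$. ∎

## VI. Conclusion

For undirected single-integrator networks with nonnegative weights and weighted degrees at most one, the connectivity condition of [5] guarantees an inverse polynomial distance to uncontrollability. On every leader-follower connected graph, the best distance is determined up to a polynomial by the leader load. For a single leader, the worst-case exponent lies between $9/4$ and $120$, whereas it equals $1$ for symmetric matrices with a free diagonal. Its exact value remains open, as do the best exponents in Theorem 3.
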